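\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\crefname{assumption}{Assumption}{Assumptions}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\DF}{D_{\mathrm F}}
\newcommand{\cB}{\mathcal B}
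\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}

\title{\textbf{The exact cost of complete-case coarsening\\ under arbitrary nonignorable response patterns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete-case missing at random (CCMAR) restricts the probability that a record is complete. It does not restrict which confounders an incomplete record contains. We find the efficiency bound for the average treatment effect under this assumption alone, with $q$ partially observed confounders and all $2^q$ response patterns allowed. This solves a problem left open by Bolouri (2026). The usable information in incomplete records is an identified $\sigma$-field, and the variance lost by coarsening to the complete-case indicator is an explicit expectation involving one projection onto it. The loss is zero if records missing all $q$ confounders occur in every stratum, yet it can be positive when no confounder is always observed. These results follow from a theorem on blocks of patterns that also contains Bolouri's two-stage identity and its multistage and nonmonotone extensions. A cross-fitted estimator attains the bound under rate conditions. When records missing all $q$ confounders have frequency of order $n^{-1/2}$, we obtain optimal one-sided confidence bounds and the exact threshold at which coarsening ceases to cost anything.
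\end{abstract}

\section{Introduction}

When several confounders are subject to missingness, many records contain some of them but not all. An analyst who estimates an average treatment effect (ATE) must decide whether to use these values, and what additional assumptions to accept in return.

Let $Z$ collect the treatment, the outcome, and the fully observed confounders. Let $L=(L_1,\ldots,L_q)$ be the other confounders, and let $S$ indicate that all of $L$ is observed. \citet{levis2025} assume CCMAR,
\[
S\indep L\mid Z,
\]
and construct an estimator that is efficient for the coarsened data $(Z,S,SL)$; see also \citet{benz2024}. \citet[Theorem~3]{bolouri2026} computes the variance lost by this coarsening when $q=2$, the patterns are monotone, and sequential missing at random (MAR) is assumed in addition to CCMAR. That paper leaves two cases open: more monotone stages, and the nonmonotone problem with $2^q$ patterns under CCMAR itself.

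Existing efficiency theory does not cover the second case. Under MAR, the efficient influence function is obtained by inverting an information operator \citep{rrz1994,tsiatis2006}. Closed forms are available for monotone designs \citep{chaudhuri2020,barnwell2025} and for some nonmonotone ones \citep{chaudhuri2016}. \citet{berrett2024} and \citet{xu2025} develop estimators for general pattern families. \citet{morikawa2026} show that the MAR bound persists under a weaker condition that generates the same observed-data laws. All these results restrict how the incomplete patterns are selected. Under CCMAR that selection may depend arbitrarily on missing values. It is not identified, and the observed law may lie on the boundary of the model. \citet{simas2026} study such boundaries for the purpose of testing on finite state spaces.

We make four contributions.
\begin{enumerate}[leftmargin=*,itemsep=3pt]
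\item We derive the canonical gradient when patterns are grouped into blocks, the block is selected at random, and selection within blocks is unrestricted (\cref{thm:eif}). No positivity, support, or smoothness condition is placed on the incomplete patterns. A cross-fitted estimator attains the bound under rate conditions (\cref{thm:asymptotics}).
\item We obtain the exact cost of coarsening in every such model, with a necessary and sufficient condition for it to be positive (\cref{thm:gap}). Bolouri's identity is the case of three nested blocks of one pattern each.
\item We solve the $2^q$-pattern problem under CCMAR alone in closed form (\cref{thm:ccmar}).
\item The CCMAR bound can jump when records missing all of $L$ appear, however rarely. We resolve this jump on the scale $n^{-1/2}$ by finding optimal one-sided confidence bounds (\cref{thm:rare}).
\end{enumerate}

The results separate the value of partial records from the value of assumptions about them. In Bolouri's design, when first-stage nonresponse occurs in every stratum of $Z$, the coarsened estimator is already efficient under CCMAR among estimators that see every observed value. The whole first-order gain in that design therefore comes from assuming sequential MAR.

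\section{Data structure, target, and assumptions}

\subsection{Notation and response patterns}

Write $Z=(W,A,Y)$, with fully observed confounders $W$, binary treatment $A$, and outcome $Y$. The full datum $X=(Z,L)$ is Euclidean and has law $F$. For $r\subseteq[q]=\{1,\ldots,q\}$, put $X_r=(Z,(L_i)_{i\in r})$. The pattern $R\subseteq[q]$ lists the observed confounders. The observed datum is $O=(R,X_R)$, with law $P$, and $S=\1\{R=[q]\}$. A record with $R=\emptyset$ is called \emph{empty}; it still contains $Z$. Unmarked norms and inner products are those of $L_2$ under the true law.

Let $V=(W,L)$, $e(V)=\Pp(A=1\mid V)$, and $\mu_a(V)=\E(Y\mid A=a,V)$.

\begin{assumption}[Causal identification]\label{ass:causal}
$Y=Y(A)$ is integrable, $Y(a)\indep A\mid V$ for $a=0,1$, and $e(V)$ is bounded away from zero and one.
\end{assumption}

The ATE is then $\psi=\psi(F)=\E\{\mu_1(V)-\mu_0(V)\}$.

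\subsection{Block missing at random}

Partition the permitted patterns into blocks $\cB_1,\ldots,\cB_J$, where $\cB_J=\{[q]\}$. Let $T$ be the index of the block containing $R$. For each block fix a set $m_j\subseteq\bigcap_{r\in\cB_j}r$, with $m_J=[q]$.

\begin{assumption}[Block MAR]\label{ass:block}
$\Pp(T=j\mid X)=p_j(X)$, where $p_j(x)\ge0$ depends only on $x_{m_j}$. For some $\epsilon>0$ and all $x$, $\sum_jp_j(x)=1$ and $p_J(x)\ge\epsilon$.
\end{assumption}

The pattern probabilities $g_r(X)=\Pp(R=r\mid X)$ are arbitrary subject to $\sum_{r\in\cB_j}g_r=p_j$. Imposing MAR on only a summary of $R$ is an idea of \citet{harel2009}. \Cref{tab:models} lists three special cases.

\begin{table}[ht]
\centering
\caption{Special cases of block MAR.}\label{tab:models}
\begin{tabular}{@{}lll@{}}
\toprule
Model & Incomplete blocks & $m_j$\\
\midrule
CCMAR & one block of all $2^q-1$ incomplete patterns & $\emptyset$\\
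Sequential MAR & one block for each of $\emptyset,[1],\ldots,[q-1]$ & the pattern\\
Nonmonotone MAR & one block for each incomplete pattern & the pattern\\
\bottomrule
\end{tabular}
\end{table}

Let $\cM$ be the set of laws of $O$ allowed by \cref{ass:causal,ass:block}; the positivity constants may depend on the law. Write $h^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. The Cauchy--Schwarz and triangle inequalities give, with $h=h(F,F')$,
\begin{equation}\label{eq:hell}
\Bigl|\int u\,d(F'-F)\Bigr|\le h\{\norm{u}_{L_2(F)}+\norm{u}_{L_2(F')}\},\qquad
\norm{u}_{L_2(F')}\le\norm{u}_{L_2(F)}+h\sup|u|.
\end{equation}
In particular, an $F$-null set has $F'$-probability at most $h^2$.

Identification under MAR is classical \citep{gill1997}. We need a quantitative version.

\begin{proposition}[Stable identification]\label{prop:id}
If $(F,p)$ and $(F',p')$ satisfy \cref{ass:block} and, with any within-block mechanisms, generate $P$ and $P'$, then
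\[
h(F,F')\le2\epsilon^{-1/2}h(P,P'),\qquad
\norm{p_j-p_j'}_{L_2(F)}\le6\epsilon^{-1/2}h(P,P'),
\]
where $\epsilon$ is the constant for $p$.
\end{proposition}

\begin{proof}
The statistic $(T,X_{m_T})$ is a function of $O$. Its law $\widetilde P(F,p)$ has density $p_jf_j$ on $\{T=j\}$, where $f_j$ is the density of $X_{m_j}$ with respect to the corresponding marginal of $F+F'$. The affinity $\sum_j\int(p_jf_jp_j'f_j')^{1/2}$ is unchanged when $p$ and $p'$ are interchanged. Hence
\[
h\{\widetilde P(F,p'),\widetilde P(F',p)\}=h\{\widetilde P(F,p),\widetilde P(F',p')\}\le h(P,P').
\]
Restrict both distances to $\{T=J\}$. The first inequality follows from
\[
(\sqrt{p_J}+\sqrt{p_J'})(\sqrt{f_J}-\sqrt{f_J'})
=(\sqrt{p_Jf_J}-\sqrt{p_J'f_J'})+(\sqrt{p_J'f_J}-\sqrt{p_Jf_J'}).
\]
For the second, $\norm{p_j-p_j'}_{L_2(F)}\le2h\{\widetilde P(F,p),\widetilde P(F,p')\}\le2\{h(P,P')+h(F,F')\}$.
\end{proof}

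\section{Efficient influence function under block MAR}

\subsection{Full-data gradient and paths}

The full-data influence function is $\DF=G-\psi$, where
\begin{equation}\label{eq:G}
G=\mu_1-\mu_0+\frac{A}{e}(Y-\mu_1)-\frac{1-A}{1-e}(Y-\mu_0).
\end{equation}
We assume throughout that $\DF\in L_2(F)$. If $\bar G$ is built from working functions $\bar e,\bar\mu_0,\bar\mu_1$, conditioning on $V$ gives the familiar identity
\begin{equation}\label{eq:causal-drift}
\E(\bar G)-\psi=\E\Bigl[(\bar e-e)\Bigl\{\frac{\bar\mu_1-\mu_1}{\bar e}+\frac{\bar\mu_0-\mu_0}{1-\bar e}\Bigr\}\Bigr].
\end{equation}

As in \citet[Section~25.3]{vdv1998}, a path is a family $P_t\in\cM$, $t\downarrow0$, that is differentiable in quadratic mean at $P$. Write $F_t$ for its full-data law. We use the paths along which the full-data problem is regular, in the sense that
\begin{equation}\label{eq:regular}
\DF^2\text{ is uniformly integrable under }\{F_t\},\qquad
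\psi(F_t)-\psi=\int\DF\,dF_t+o(t).
\end{equation}
If the model confines $Y$ to a bounded interval, every path qualifies. In general, every path with $dF_t=(1+t\zeta)\,dF$ and $\zeta$ bounded qualifies. Both facts are proved in \cref{lem:regular}.

\subsection{Information shared by a block}

Define
\[
w_r(X_r)=\Pp(R=r\mid X_r)=\E(g_r\mid X_r).
\]
This is the density of $P(R=r,X_r\in\cdot\,)$ with respect to the $F$-law of $X_r$. It is therefore identified, even though $g_r$ need not be.

Call $b(X)$ \emph{shared by block $j$} if, for every $r\in\cB_j$, there is a function $\beta_r$ such that
\begin{equation}\label{eq:shared}
b(X)=\beta_r(X_r)\quad F\text{-almost surely on }\{w_r>0\}.
\end{equation}
Equivalently, $b$ is measurable with respect to
\[
\cC_j=\bigcap_{r\in\cB_j}\sigma\bigl(X_r,\ X\1\{w_r=0\}\bigr),
\]
where all $\sigma$-fields are completed under $F$. Thus $\cC_j$ is determined by $P$, it contains $\sigma(X_{m_j})$, and $\cC_J=\sigma(X)$. Since $w_R>0$ almost surely, a shared function can be computed from any record in the block. Write $E_j=\E(\,\cdot\mid\cC_j)$.

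\begin{proposition}[Computing the shared information]\label{prop:C}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\emptyset\in\cB_j$, then $E_jb=\E(b\mid Z)$ on $\{w_\emptyset(Z)>0\}$ for every integrable $b$.
\item Suppose $F$ has the same null sets as a law under which $L_1,\ldots,L_q$ are independent given $Z$. Suppose also that each $w_r$, $r\in\cB_j$, is either almost surely positive or almost surely zero. Then $\cC_j=\sigma(X_{c_j})$, where $c_j$ is the intersection of the patterns in $\cB_j$ that have positive probability.
\item Suppose $L$ takes finitely many values. Given $Z=z$, join two values $l,l'$ of positive conditional probability if $l_r=l'_r$ and $w_r(z,l_r)>0$ for some $r\in\cB_j$. Then $\cC_j$ is generated by $Z$ and the connected component of $L$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (a), $E_jb$ equals a function of $Z$ on the stated $Z$-measurable event, and $\E(E_jb\mid Z)=\E(b\mid Z)$. In (b), under the conditionally independent law, conditioning on $X_r$ and then on $X_{r'}$ is the same as conditioning on $X_{r\cap r'}$. A bounded function that is almost surely a function of each is therefore almost surely a function of $X_{r\cap r'}$. Iteration gives $\cC_j\subseteq\sigma(X_{c_j})$, and the reverse inclusion is immediate. In (c), \cref{eq:shared} says that for almost every $z$, $b(z,\cdot)$ agrees on joined values.
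\end{proof}

The construction in (c) is analogous to the common part of two random variables introduced by \citet{gacs1973}.

\subsection{Observed-data gradient}

Define an operator on $L_2(F)$ by
\[
M=\sum_{j=1}^Jp_jE_j.
\]
Since $p_j$ is $\cC_j$-measurable, $M$ is self-adjoint and $\ip{b}{Mb}=\sum_j\E\{p_j(E_jb)^2\}$. The term $j=J$ and Jensen's inequality give $\epsilon I\le M\le I$, so $M$ has a bounded inverse. Moreover, $M$ fixes every square-integrable function of $Z$.

\begin{theorem}[Canonical gradient]\label{thm:eif}
Under \cref{ass:causal,ass:block}, the canonical gradient of $\psi$ in $\cM$ and its variance are
\begin{equation}\label{eq:eif}
\boxed{D_{\eff}=\sum_{j=1}^J\1\{T=j\}\,E_jM^{-1}\DF,\qquad
\sigma^2_{\eff}=\ip{\DF}{M^{-1}\DF}.}
\end{equation}
It lies in the closed linear span of a convex cone of scores whose paths keep $p_1,\ldots,p_J$ fixed.
\end{theorem}

\begin{proof}
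Put $\xi=M^{-1}\DF$ and $\xi_j=E_j\xi$, so that $\xi_J=\xi$. By \cref{eq:shared}, $D_{\eff}$ is a function of $O$. We have $\E(D_{\eff}\mid X)=M\xi=\DF$, so its mean is zero. Its variance is $\sum_j\E(p_j\xi_j^2)=\ip{\xi}{M\xi}$.

\emph{Step 1: $D_{\eff}$ is a gradient.} Take a path with score $s$ and block probabilities $p_{j,t}$. Its within-block mechanisms need not converge. \Cref{prop:id} gives
\begin{equation}\label{eq:Ot}
h(F_t,F)=O(t),\qquad\norm{p_{j,t}-p_j}=O(t).
\end{equation}
Fix $\eta>0$. For $j<J$, choose bounded $\cC_j$-measurable $b_j$ with $\norm{b_j-\xi_j}\le\eta$, and bounded representatives $\beta_r$, $r\in\cB_j$. Set
\begin{equation}\label{eq:Hb}
b_J=\frac{\DF-\sum_{j<J}p_jb_j}{p_J},\qquad H=Sb_J(X)+(1-S)\beta_R(X_R).
\end{equation}
Then $\E(H)=0$. The equation $M\xi=\DF$ gives $\norm{b_J-\xi}\le C\eta$ and $\norm{H-D_{\eff}}\le C\eta$. Here and below $C$ does not depend on $\eta$.

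On an incomplete record, $\beta_R(X_R)\ne b_T(X)$ requires either the $P$-null event $\{w_R=0\}$ or that $X$ lie in a fixed $F$-null set. By \cref{eq:hell,eq:Ot}, both have probability $O(t^2)$ along the path. Consequently,
\[
\int H\,dP_t=\sum_j\int p_{j,t}b_j\,dF_t+O(t^2)
=\int\DF\,dF_t+\sum_{j<J}\int\phi_{j,t}\,dF_t+O(t^2),
\]
where $\phi_{j,t}=(p_{j,t}-p_j)(b_j-b_J)$. The first factor is bounded and tends to zero in $L_2(F)$ and $L_2(F_t)$. The square of the second is uniformly integrable by \cref{eq:regular}. Both norms of $\phi_{j,t}$ therefore tend to zero, and \cref{eq:hell} gives $\int\phi_{j,t}\,d(F_t-F)=o(t)$.

Next, $p_{j,t}-p_j$ is $\cC_j$-measurable and hence orthogonal to $\xi_j-\xi$. It follows that
\[
\Bigl|\int\phi_{j,t}\,dF\Bigr|\le\norm{p_{j,t}-p_j}\,\norm{(b_j-b_J)-(\xi_j-\xi)}\le Ct\eta.
\]
Finally, $t^{-1}\int H\,dP_t\to\E(Hs)$. Indeed, $H(\sqrt{dP_t}+\sqrt{dP})$ is bounded in $L_2$ and converges weakly to $2H\sqrt{dP}$, while $(\sqrt{dP_t}-\sqrt{dP})/t$ converges strongly to $s\sqrt{dP}/2$. Together with \cref{eq:regular}, these facts give
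\[
\limsup_{t\downarrow0}\Bigl|\frac{\psi(F_t)-\psi}{t}-\E(D_{\eff}s)\Bigr|\le C\eta.
\]
Let $\eta\downarrow0$.

\emph{Step 2: a cone of scores.} Fix any mechanism $g$ that generates $P$. Let $\zeta(X)$ be bounded with mean zero, and let $\omega_r(X)\ge0$ be bounded. Put $\kappa_j=\sum_{r\in\cB_j}\omega_rw_r$ and define
\begin{equation}\label{eq:path}
dF_t=(1+t\zeta)\,dF,\qquad g_{r,t}=(1-t\kappa_j)g_r+tp_j\omega_rw_r\quad(r\in\cB_j).
\end{equation}
For small $t\ge0$, the $g_{r,t}$ are nonnegative and sum to $p_j$ over $\cB_j$, so $P_t\in\cM$. The last term allows mass to be added where $g_r=0$, provided $w_r>0$.

Let $\dot g_r=(\zeta-\kappa_j)g_r+p_j\omega_rw_r$. Then
\[
|\dot g_r|\le C(g_r+w_r),\qquad|(1+t\zeta)g_{r,t}-g_r-t\dot g_r|\le Ct^2(g_r+w_r).
\]
Conditioning on $X_r$ shows that $P_t\ll P$ and that $dP_t/dP=1+ts+O(t^2)$ uniformly, with bounded score $s=\E(\dot g_r\mid X_r)/w_r$ on $\{R=r\}$. These paths satisfy \cref{eq:regular}. Their scores are linear in $(\zeta,\omega)$ and so form a convex cone $\mathcal K$.

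\emph{Step 3: $D_{\eff}$ lies in the closed span of $\mathcal K$.} Let $u=u_R(X_R)\in L_2(P)$ have mean zero and be orthogonal to $\mathcal K$. Define
\[
U_j=\E(u\1\{T=j\}\mid X)=\sum_{r\in\cB_j}g_ru_r\in L_2(F).
\]
For every $(\zeta,\omega)$ as above,
\[
0=\E(us)=\sum_r\E(u_r\dot g_r)
=\E\Bigl(\zeta\sum_jU_j\Bigr)+\sum_j\sum_{r\in\cB_j}\E\{\omega_rw_r(p_ju_r-U_j)\}.
\]
Varying $\zeta$ gives $\sum_jU_j=0$. Varying $\omega_r$ gives $U_j=p_ju_r$ on $\{w_r>0\}$. Since $p_ju_r$ is a function of $X_r$, the function $U_j$ is shared by block $j$. Therefore
\[
\E(uD_{\eff})=\sum_j\E(U_jE_j\xi)=\sum_j\E(U_j\xi)=0.
\]
Thus $D_{\eff}$ is a gradient in the closed span of $\mathcal K$, and so it is canonical.
\end{proof}

\begin{remark}
The convolution and local asymptotic minimax theorems hold for a convex cone of scores, with the variance of the gradient in its closed span as the bound \citep[Theorems~25.20--25.21]{vdv1998}. Hence $\sigma^2_{\eff}$ has its usual meaning even at boundary laws. For singleton blocks, \cref{eq:eif} is the formula of \citet{rrz1994}. The new point is that a block with unrestricted internal selection contributes exactly $\cC_j$.
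\end{remark}

\section{Estimation and inference}

\subsection{Cross-fitted estimator}

Split $n$ independent records into a fixed number of folds of equal size, up to rounding. Outside each fold, fit $\widehat G$ and, for $j<J$, fit $\widehat p_j(X_{m_j})$, $\widehat b_j(X)$, and $\widehat\beta_r(X_r)$ for $r\in\cB_j$. The target of $\widehat b_j$ is $\psi+E_jM^{-1}\DF$, and $\widehat\beta_r$ is the rule used to evaluate it under pattern $r$. With $\widehat p_J=1-\sum_{j<J}\widehat p_j$, set
\[
\widehat b_J=\frac{\widehat G-\sum_{j<J}\widehat p_j\widehat b_j}{\widehat p_J},\qquad
\widehat H=S\widehat b_J(X)+(1-S)\widehat\beta_R(X_R).
\]
Let $\widehat\psi$ and $\widehat\sigma^2$ be the sample mean and variance of the held-out values of $\widehat H$.

\subsection{Exact drift and control of the mismatch}

In this section, expectations and norms hold the fitted functions fixed. Because $\cC_j$ may be unknown, we allow a nonzero \emph{mismatch}
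\[
\widehat\Gamma=(1-S)\{\widehat\beta_R(X_R)-\widehat b_T(X)\}.
\]

\begin{proposition}[Exact drift]\label{prop:drift}
Under \cref{ass:block}, for integrable fitted functions,
\[
\E(\widehat H)-\E(\widehat G)=\sum_{j<J}\E\bigl\{(p_j-\widehat p_j)\,\E(\widehat b_j-\widehat b_J\mid X_{m_j})\bigr\}+\E(\widehat\Gamma).
\]
\end{proposition}

\begin{proof}
We have $\E(\widehat H-\widehat\Gamma\mid X)=\sum_jp_j\widehat b_j$ and $\widehat G=\sum_j\widehat p_j\widehat b_j$. Subtract, use $\sum_j(p_j-\widehat p_j)=0$, and condition on $X_{m_j}$.
\end{proof}

The mismatch involves missing values, but the observed data can control it. Attach to each $\widehat\beta_r$ a set $\widehat{\mathcal A}_r$ of values of $X_r$ on which the rule is meant to be exact. Call an incomplete record \emph{discordant} if $X_R\notin\widehat{\mathcal A}_R$. Call a complete record discordant if $X_r\in\widehat{\mathcal A}_r$ and $\widehat\beta_r(X_r)\ne\widehat b_j(X)$ for some $j<J$ and $r\in\cB_j$.

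\begin{proposition}[Observable control of the mismatch]\label{prop:mismatch}
Under \cref{ass:block}, $\Pp(\widehat\Gamma\ne0)\le P(\text{discordant})/\epsilon$. Suppose further that $\widehat b_j$, $j<J$, and $\widehat\beta_r$ are uniformly bounded. If the discordant values of $O$ lie in a set that contains no training record and belongs to a nonrandom, suitably measurable class of VC dimension at most $v_n$, where $v_n\ge1$, then $\E|\widehat\Gamma|=O_p(v_n\log n/n)$.
\end{proposition}

\begin{proof}
Let $\mathcal N$ be the set of $x$ at which a complete record is discordant. If $\widehat\Gamma\ne0$, then the record is incomplete and discordant, or $X\in\mathcal N$. Since $F(\mathcal N)\le\Pp(S=1,X\in\mathcal N)/\epsilon$, the first claim follows. Uniformly over a class of VC dimension at most $v_n$, sets that contain none of $n$ independent draws have probability $O_p(v_n\log n/n)$ \citep{blumer1989}. This gives the second claim.
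\end{proof}

The mismatch is thus negligible when $v_n\log n=o(\sqrt n)$, whatever the within-block mechanism. In the setting of \cref{prop:C}(b), one can simply make $\widehat b_j$ a function of $X_{\widehat c_j}$, where $\widehat c_j$ is the intersection of the training patterns in block $j$. With probability tending to one, $\widehat c_j=c_j$ and the mismatch vanishes.

\subsection{Limiting distribution}

\begin{theorem}[Attainment of the bound]\label{thm:asymptotics}
Let \cref{ass:causal,ass:block} hold. Suppose that in each fold: (i) $\widehat e$, $1-\widehat e$, and $\widehat p_J$ are bounded away from zero; (ii) $\norm{\widehat H-\psi-D_{\eff}}=o_p(1)$; and (iii) each of
\[
\norm{\widehat e-e}\,\norm{\widehat\mu_a-\mu_a},\qquad
\norm{\widehat p_j-p_j}\,\norm{\E(\widehat b_j-\widehat b_J\mid X_{m_j})},\qquad
\E(\widehat\Gamma)
\]
is $o_p(n^{-1/2})$, for $a=0,1$ and $j<J$. Then $\widehat\sigma^2\to_p\sigma^2_{\eff}$ and
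\[
\sqrt n(\widehat\psi-\psi)=n^{-1/2}\sum_{i=1}^nD_{\eff}(O_i)+o_p(1)\rightsquigarrow N(0,\sigma^2_{\eff}).
\]
\end{theorem}

\begin{proof}
We use the usual cross-fitting argument \citep{chernozhukov2018}. Given the training data, the fold average of $\widehat H-\psi-D_{\eff}$ has variance $o_p(1/n)$ by (ii). Its mean is $o_p(n^{-1/2})$ by \cref{eq:causal-drift}, \cref{prop:drift}, (i), and (iii). Chebyshev's inequality gives the expansion. By (ii) and Markov's inequality, the fold average of $(\widehat H-\psi-D_{\eff})^2$ is $o_p(1)$, so $\widehat\sigma^2$ is consistent.
\end{proof}

No model for selection within a block is fitted.

\section{Exact cost of coarsening}

The coarsened analysis is valid under the following condition, which is CCMAR. It holds automatically in the first model of \cref{tab:models}.

\begin{assumption}[Validity of coarsening]\label{ass:common}
$p_J(X)=\rho(Z)$ almost surely.
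\end{assumption}

The paths in \cref{eq:path} preserve this condition, so imposing it does not change $\sigma^2_{\eff}$. Put $Q_0=\E(G\mid Z)$, and $Q_j=E_jG$ for $j\ge1$. The canonical gradient for the coarsened data is
\[
D_{\cc}=Q_0-\psi+\frac{S}{\rho}(G-Q_0).
\]
Denote its variance by $\sigma^2_{\cc}$, and let $M_-=\sum_{j<J}p_jE_j$.

\begin{theorem}[Efficiency loss for arbitrary blocks]\label{thm:gap}
Under \cref{ass:causal,ass:block,ass:common}, $D_{\cc}-D_{\eff}$ is orthogonal to $D_{\eff}$, and
\begin{equation}\label{eq:gap}
\boxed{\sigma^2_{\cc}-\sigma^2_{\eff}=\bigl\langle G-Q_0,\ \rho^{-1}M_-(\rho+M_-)^{-1}(G-Q_0)\bigr\rangle.}
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
\sum_{j<J}\E\Bigl\{\frac{p_j}{\rho}(Q_j-Q_0)^2\Bigr\}\le\sigma^2_{\cc}-\sigma^2_{\eff}\le\sum_{j<J}\E\Bigl\{\frac{p_j}{\rho^2}(Q_j-Q_0)^2\Bigr\}.
\end{equation}
The loss is positive if and only if $\Pp(p_j>0,\ Q_j\ne Q_0)>0$ for some $j<J$.
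\end{theorem}

\begin{proof}
Let $\Delta=G-Q_0$. Since $M$ is self-adjoint and fixes functions of $Z$, we have $\xi=Q_0-\psi+M^{-1}\Delta$ and
\[
\sigma^2_{\eff}=\Var(Q_0)+\ip{\Delta}{M^{-1}\Delta},\qquad
\sigma^2_{\cc}=\Var(Q_0)+\ip{\Delta}{\rho^{-1}\Delta}.
\]
Also $\E(D_{\eff}\mid X)=\DF$, and $D_{\eff}=\xi$ when $S=1$. Thus $\E(D_{\cc}D_{\eff})=\Var(Q_0)+\ip{\Delta}{\xi}=\sigma^2_{\eff}$, which is the orthogonality.

Multiplication by $\rho$ commutes with $M_-$, and $M=\rho+M_-$. Hence $\rho^{-1}-M^{-1}=\rho^{-1}M_-M^{-1}$, proving \cref{eq:gap}. From $\rho\le M\le I$ we get $I\le M^{-1}\le\rho^{-1}$. Multiplying by the commuting nonnegative operator $\rho^{-1}M_-$ gives
\[
\rho^{-1}M_-\le\rho^{-1}-M^{-1}\le\rho^{-2}M_-.
\]
Evaluate these quadratic forms at $\Delta$ and use $E_j\Delta=Q_j-Q_0$. This yields \cref{eq:sandwich}, and the last assertion follows.
\end{proof}

\begin{corollary}[Nested blocks]\label{cor:nested}
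Suppose in addition that there are $\sigma$-fields $\sigma(Z)=\cG_0\subseteq\cdots\subseteq\cG_J=\sigma(X)$ such that $p_j$ is $\cG_j$-measurable and $p_jE_j=p_j\E(\,\cdot\mid\cG_j)$. Put $\Pi_j=\sum_{i\ge j}p_i$ and $\Delta_j=\E(G\mid\cG_j)-\E(G\mid\cG_{j-1})$. Then
\[
D_{\eff}=Q_0-\psi+\sum_{j=1}^J\frac{\1\{T\ge j\}}{\Pi_j}\Delta_j,\qquad
\sigma^2_{\cc}-\sigma^2_{\eff}=\sum_{j<J}\E\Bigl\{\Bigl(\frac1\rho-\frac1{\Pi_j}\Bigr)\Delta_j^2\Bigr\}.
\]
\end{corollary}

\begin{proof}
The function $\Pi_j=1-\sum_{i<j}p_i$ is $\cG_{j-1}$-measurable. Therefore $\E(\Delta_j/\Pi_j\mid\cG_i)$ equals $\Delta_j/\Pi_j$ for $i\ge j$ and zero for $i<j$. It follows that $M(\Delta_j/\Pi_j)=\Delta_j$ and $\xi=Q_0-\psi+\sum_j\Delta_j/\Pi_j$. Both formulas now follow from \cref{eq:eif}, the martingale property of the $\Delta_j$, and $\Pi_J=\rho$.
\end{proof}

For a singleton block $\{r\}$, $w_r=p_j$ and $p_jE_j=p_j\E(\,\cdot\mid X_r)$. The corollary thus covers any number of monotone stages, where its first formula is the classical sequential augmentation. For two stages with response probabilities $\pi_1,\pi_2$, we have $\Delta_1=0$, $\Pi_2=\pi_1$, and $\rho=\pi_1\pi_2$. The loss is then
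\[
\E\Bigl[\frac{1-\pi_2}{\pi_1\pi_2}\{\E(G\mid Z,L_1)-Q_0\}^2\Bigr],
\]
which is Theorem~3 of \citet{bolouri2026}. We now remove sequential MAR and monotonicity altogether.

\begin{theorem}[The $2^q$-pattern problem under CCMAR]\label{thm:ccmar}
Assume only \cref{ass:causal}, $S\indep L\mid Z$, and that $\rho(Z)=\Pp(S=1\mid Z)$ is bounded away from zero. Let
\[
\cC=\bigcap_{r\subsetneq[q]}\sigma\bigl(X_r,\ X\1\{w_r=0\}\bigr),\qquad Q=\E(G\mid\cC).
\]
The canonical gradient based on the uncoarsened data, and the cost of coarsening, are
\begin{equation}\label{eq:ccmar}
\boxed{D_{\eff}=Q-\psi+\frac S\rho(G-Q),\qquad
\sigma^2_{\cc}-\sigma^2_{\eff}=\E\Bigl\{\frac{1-\rho}{\rho}(Q-Q_0)^2\Bigr\}.}
\end{equation}
Furthermore, $Q=Q_0$ wherever $\Pp(R=\emptyset\mid Z)>0$. If that probability is almost surely positive, coarsening loses nothing.
\end{theorem}

\begin{proof}
This is block MAR with $J=2$, $m_1=\emptyset$, and $\cC_1=\cC$. Apply \cref{cor:nested} with $\cG_1=\cC$, $\Pi_1=1$, and $\Pi_2=\rho$. Then apply \cref{prop:C}(a).
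\end{proof}

In this model $\widehat b_1$ estimates $Q$, and $\widehat b_2-\widehat b_1=(\widehat G-\widehat b_1)/\widehat\rho$. The second rate in \cref{thm:asymptotics} becomes
\[
\norm{\widehat\rho-\rho}\,\norm{\E(\widehat G-\widehat b_1\mid Z)}=o_p(n^{-1/2}).
\]
As for the coarsened estimator, this concerns only a regression on $Z$. No rate is required of $\norm{\widehat b_1-Q}$.

Under the conditions of \cref{prop:C}(b), the efficient procedure adds to $Z$ the confounders that are never missing and discards the other partial values. That rule can be inefficient in general. Take four binary confounders with full support given $Z$, and $\rho<1$. Let an incomplete record show whichever of $(L_1,L_2)$, $(L_2,L_3)$, $(L_3,L_1)$ equals $(0,1)$; at most one does. If none does, let it show $(L_1,L_2,L_3)$. Every confounder is sometimes missing. Nevertheless, \cref{prop:C}(c) gives five components for $(L_1,L_2,L_3)$:
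\[
\{010,011\},\quad\{001,101\},\quad\{100,110\},\quad\{000\},\quad\{111\}.
\]
The loss in \cref{eq:ccmar} is positive whenever the mean of $G$ given $Z$ and the component differs from $Q_0$.

\section{Sensitivity to rare empty records}

By \cref{thm:ccmar}, an arbitrarily small proportion of empty records can raise the bound from $\sigma^2_{\eff}$ to $\sigma^2_{\cc}$. We now determine how many such records it takes to remove the gain.

\subsection{A local sequence of mechanisms}

Let $\cM$ be the CCMAR model with $Y$ confined to a bounded interval. Fix $P\in\cM$ with no empty records, $\rho<1$ almost surely, and $\sigma_{\eff}>0$. Assume that some mechanism generating $P$ satisfies
\begin{equation}\label{eq:interior}
g_r>0\quad\text{almost surely on }\{w_r>0\},\quad\text{for every }r.
\end{equation}
This holds, for example, if the mechanism happens to be MAR. The symbols $\cC$, $Q$, and $\sigma_{\eff}$ refer to $P$.

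Let $\lambda\ge0$ be bounded and $\cC$-measurable. Obtain $P_n$ by emptying each incomplete record with probability $\delta_n=\lambda(X)/\sqrt n$. This leaves $F$ and $\rho$ unchanged.

A lower confidence bound $\ell_n$ is \emph{locally valid} if its coverage has limit inferior at least $1-\alpha$ along every sequence $P_n'\in\cM$ with $(P_n')^n$ contiguous to $P_n^n$. Following \citet{armstrong2018}, we compare bounds through the $\gamma$-quantile of their excess length $\sqrt n(\psi-\ell_n)$, where $0<\alpha<\gamma<1$. Let $k=z_{1-\alpha}+z_\gamma>0$, where $z_\gamma=\Phi^{-1}(\gamma)$.

Call a bounded pair $(b,\tau)$ \emph{feasible} if $b$ is $\cC$-measurable, $\tau$ is a function of $Z$, $b\ge\tau$, and $\E(b\mid Z)=Q_0$. Define
\[
H_{b,\tau}=\begin{cases}b+S(G-b)/\rho,&R\ne\emptyset,\\ \tau,&R=\emptyset,\end{cases}
\]
evaluating $b$ on incomplete records through bounded representatives $\beta_r$. Empty records receive a worst-case value, as in \citet{manski1989}. Let $\ell_n(b,\tau)$ be the sample mean of $H_{b,\tau}$ minus $z_{1-\alpha}$ estimated standard errors. Put
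\begin{gather*}
\sigma^2(b)=\sigma^2_{\eff}+\E\Bigl\{\frac{1-\rho}{\rho}(Q-b)^2\Bigr\},\qquad
B(b,\tau)=\E\{(1-\rho)\lambda(b-\tau)\},\\
\Lambda=\inf_{(b,\tau)\text{ feasible}}\{k\sigma(b)+B(b,\tau)\}.
\end{gather*}
The pair $b=\tau=Q_0$ gives the coarsened procedure and has value $k\sigma_{\cc}$. When $\lambda=0$, $\Lambda=k\sigma_{\eff}$.

\subsection{Optimal bounds and the threshold}

\begin{theorem}[Exact cost with rare empty records]\label{thm:rare}
In this setting the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every feasible pair, $\ell_n(b,\tau)$ is locally valid. Under $P_n$, its excess length has a normal limit with $\gamma$-quantile $k\sigma(b)+B(b,\tau)$.
\item The infimum $\Lambda$ is attained by a feasible pair of the form
\begin{equation}\label{eq:clip}
b=\max(Q-\theta\rho\lambda,\ \tau),\qquad\theta=\sigma(b)/k.
\end{equation}
\item Every locally valid $\ell_n$ satisfies $\limsup_nP_n^n\{\sqrt n(\psi-\ell_n)\le x\}\le\gamma$ for all $x<\Lambda$.
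\item The coarsened procedure is optimal, meaning $\Lambda=k\sigma_{\cc}$, if and only if
\begin{equation}\label{eq:threshold}
\boxed{\lambda\ge\frac{k(Q-Q_0)}{\rho\,\sigma_{\cc}}\quad\text{almost surely}.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Validity and limiting distribution.} Write $H=H_{b,\tau}$. Under $P$,
\[
H-\psi-D_{\eff}=(1-S/\rho)(b-Q).
\]
This is orthogonal to $D_{\eff}$, because $\E(1-S/\rho\mid X)=0$ and $\E(G-Q\mid\cC)=0$. Hence $\Var_P(H)=\sigma^2(b)>0$.

Contiguity implies $h(P_n',P_n)=O(n^{-1/2})$, since otherwise the affinity of the product laws would vanish along a subsequence. By \cref{prop:id}, $h(F_n',F)$ and $\norm{\rho_n'-\rho}$ are also $O(n^{-1/2})$. The inequality $H\le b+S(G-b)/\rho$ can fail only on a $P_n$-null set of records or an $F$-null set of values of $X$. These have probability $O(1/n)$ under the perturbed law. Thus
\[
\int H\,dP_n'\le\int G\,dF_n'+\int\Bigl(\frac{\rho_n'}{\rho}-1\Bigr)(G-b)\,dF_n'+O(1/n)=\psi(F_n')+O(1/n).
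\]
The equality uses \cref{lem:regular}(a) for the first integral. The second integrand has $F$-mean zero and norm $O(n^{-1/2})$, so \cref{eq:hell} applies to it.

Since $H$ is bounded and $P_n'\to P$ in total variation, its sample variance converges to $\sigma^2(b)$. The central limit theorem now gives local validity. Under $P_n$, the mean of $H$ is $\psi-B(b,\tau)/\sqrt n$. The excess length therefore converges to $N\{B(b,\tau)+z_{1-\alpha}\sigma(b),\sigma^2(b)\}$, proving (i).

\emph{Existence of a solution to \cref{eq:clip}.} Let $K=\norm{G}_\infty$ and $y_\theta=Q-\theta\rho\lambda$ for $\theta\ge0$. The map $\tau\mapsto\E\{\max(y_\theta,\tau)\mid Z\}$ is continuous and nondecreasing. It is at most $Q_0$ at $-K$ and at least $Q_0$ at $K$. Let $\tau_\theta(Z)$ be the largest point of $[-K,K]$ at which it equals $Q_0$, and set $b_\theta=\max(y_\theta,\tau_\theta)$. This pair is feasible and $|b_\theta|\le K$.

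Given $Z$, the difference $\max(y_{\theta'},\tau_\theta)-b_{\theta'}$ has constant sign. Its conditional mean is at most $\norm{y_\theta-y_{\theta'}}_\infty$ in absolute value, because $b_\theta$ and $b_{\theta'}$ have the same conditional mean. Hence $\E|b_\theta-b_{\theta'}|\le2\norm{y_\theta-y_{\theta'}}_\infty$. It follows that $\sigma(b_\theta)$ is continuous in $\theta$. It is also bounded and at least $\sigma_{\eff}$, so $k\theta=\sigma(b_\theta)$ for some $\theta>0$.

\emph{Least favorable laws.} Take any feasible solution of \cref{eq:clip}. Write $\sigma=\sigma(b)$, $\Lambda^\circ=k\sigma+B(b,\tau)$, and
\[
t=\frac1{\theta\sqrt n},\qquad\zeta=b-\psi+\frac{G-b}{\rho}.
\]
Then $\E(\zeta)=0$. Fix $\eta>0$. By \cref{lem:hide}, there is a bounded $v=v_R(X)$ with $\E(v\mid X,S=0)=0$ such that
\[
\chi=(1-S)\,\E\{(G-Q)/\rho-v\mid O\}\quad\text{satisfies}\quad\norm{\chi}\le\eta.
\]
These conditional expectations are taken under the joint law generating $P$.

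Construct $P_n'$ as follows. Let $dF_n'=(1-t\zeta)\,dF$, keep $\rho$, and replace each incomplete-pattern probability $g_r$ by $g_r(1+tv_r)$. Then empty each incomplete record with probability
\[
\delta_n'=\delta_n+\frac{t(b-Q)}{\rho}=\frac{t(b-Q+\theta\rho\lambda)}{\rho}.
\]
This is nonnegative by \cref{eq:clip}, so $P_n'\in\cM$ for large $n$.

On complete records, $dP_n'/dP_n=1-t\zeta=1-t(H-\psi)$. On nonempty incomplete records, $b$, $Q$, $\delta_n$, and $\delta_n'$ are functions of $O$. The ratio there is
\[
\E\{(1-t\zeta)(1+tv)\mid O\}\,\frac{1-\delta_n'}{1-\delta_n}=1-t(H-\psi+\chi)+O(t^2),
\]
uniformly. On empty records, which have probability $O(t)$, the ratio is
\[
\frac{\E\{(1-t\zeta)\delta_n'\mid Z\}}{\E(\delta_n\mid Z)}=1+O(t).
\]
This last bound is uniform because $\delta_n'\ge0$ and $\E(\delta_n'\mid Z)=\E(\delta_n\mid Z)$. For the same reason, the numerator vanishes whenever the denominator does.

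Thus $dP_n'/dP_n=1-ts_n$, where $s_n$ is uniformly bounded and centered under $P_n$, and its variance tends to $\norm{H-\psi+\chi}^2$. By Taylor expansion, the log likelihood ratio of the product laws converges under $P_n^n$ to $N(-k_\eta^2/2,k_\eta^2)$, where
\[
k_\eta=\norm{H-\psi+\chi}/\theta\le k+\eta/\theta.
\]
In particular, the two sequences are mutually contiguous.

\emph{Separation of the targets.} Expanding $\sigma^2=\E\{b-\psi+S(G-b)/\rho\}^2$ and conditioning on $\cC$ gives
\[
\E(\DF\zeta)-\sigma^2=\E\Bigl\{\frac{1-\rho}{\rho}(b-\psi)(Q-b)\Bigr\}
=\E\Bigl\{\frac{1-\rho}{\rho}(b-\tau)(Q-b)\Bigr\}=\theta B(b,\tau).
\]
The second equality uses $\E(Q-b\mid Z)=0$. The third uses $Q-b=\theta\rho\lambda$ on $\{b>\tau\}$. By \cref{lem:regular},
\[
\sqrt n\{\psi-\psi(F_n')\}\longrightarrow\E(\DF\zeta)/\theta=\Lambda^\circ.
\]

\emph{Optimality.} If $\ell_n$ is locally valid, the test that rejects when $\ell_n>\psi(F_n')$ has asymptotic level $\alpha$ under $P_n'$. By the Neyman--Pearson lemma and the normal limit above, its asymptotic power under $P_n$ is at most $\Phi(k_\eta-z_{1-\alpha})\le\Phi(z_\gamma+\eta/\theta)$. For $x<\Lambda^\circ$ and large $n$, the event $\sqrt n(\psi-\ell_n)\le x$ implies rejection. Letting $\eta\downarrow0$ proves (iii) with $\Lambda^\circ$ in place of $\Lambda$. By (i), a feasible pair with value below $\Lambda^\circ$ would contradict this. Hence $\Lambda^\circ=\Lambda$, proving (ii) and (iii).

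\emph{The threshold.} If \cref{eq:threshold} holds, then $b=\tau=Q_0$ solves \cref{eq:clip}, so $\Lambda=k\sigma_{\cc}$. Otherwise let $\mathcal E\in\cC$ be the event on which it fails. For $u\ge0$, the pair $\tau=Q_0-u\Pp(\mathcal E\mid Z)$, $b=\tau+u\1_{\mathcal E}$ is feasible. Its value at $u=0$ is $k\sigma_{\cc}$, with derivative
\[
\E\Bigl[(1-\rho)\1_{\mathcal E}\Bigl\{\lambda-\frac{k(Q-Q_0)}{\rho\,\sigma_{\cc}}\Bigr\}\Bigr]<0.
\]
Therefore $\Lambda<k\sigma_{\cc}$.
\end{proof}

\begin{remark}
Balancing bias against variance at a least favorable pair follows \citet{donoho1994} and \citet{armstrong2018}. Clipped scores arise similarly in \citet{huber1968}. The bounds $\ell_n(b,\tau)$ use the nuisance functions of $P$, so $\Lambda$ is a local benchmark in the same sense as an efficiency bound. By (i), using the wrong $\lambda$ in \cref{eq:clip} affects length but not local validity.
\end{remark}

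\section{Discussion}

The cost of coarsening depends on what is assumed about the incomplete records. Under CCMAR alone, they contribute to the efficiency bound only the functions that all their patterns can recover. Splitting them into blocks selected at random makes more information usable, at the price of a stronger model. \Cref{thm:gap} measures this exchange for every partition.

For constant $\lambda$, the threshold in \cref{eq:threshold} is finite. A sufficiently large constant multiple of $\sqrt n$ empty records therefore removes the whole first-order benefit of the other partial records at a given quantile. Below the threshold, part of the benefit survives and is recovered by clipping $Q$ from below.

Three limitations remain. First, \cref{thm:asymptotics} requires nuisance rates and adequate estimation of the shared information; we do not claim that one estimator attains the bound at every law. Second, \cref{thm:rare} concerns one-sided bounds and uses bounded outcomes and \cref{eq:interior}. Neither condition is needed for \cref{thm:eif,thm:gap,thm:ccmar}. Third, all comparisons are asymptotic. We report no simulations, and those of \citet{bolouri2026} show that nuisance estimation can reverse a first-order ordering in finite samples.

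\appendix

\section{Regularity of the full-data functional}

Fix a version of $e$ that is bounded away from zero and one everywhere. When $Y$ is bounded, use bounded versions of all outcome regressions.

\begin{lemma}\label{lem:regular}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $Y$ is confined to a bounded interval, then $|\psi(F')-\int G\,dF'|\le Ch^2(F,F')$, where $C$ does not depend on $F'$. Every path then satisfies \cref{eq:regular}.
\item Whether or not $Y$ is bounded, \cref{eq:regular} holds when $dF_t=(1+t\zeta)\,dF$ with $\zeta$ bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying \cref{eq:causal-drift} under $F'$ gives
\begin{equation}\label{eq:remainder}
\Bigl|\psi(F')-\int G\,dF'\Bigr|\le C\sum_a\int|e'-e|\,|\mu_a'-\mu_a|\,dF'.
\end{equation}
Let $(U,N)$ stand for either $(A,V)$ or $(Y,(A,V))$, and put $\phi=\E_{F'}(U\mid N)-\E_F(U\mid N)$.

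For (a), write $h=h(F,F')$. By \cref{eq:hell},
\[
\norm{\phi}^2_{L_2(F')}=\int\phi\{U-\E_F(U\mid N)\}\,d(F'-F)\le Ch\{\norm{\phi}_{L_2(F)}+\norm{\phi}_{L_2(F')}\}.
\]
The same bound holds with $F$ and $F'$ interchanged, so both norms are at most $Ch$. Treatment positivity under $F$ gives $\norm{\mu_a'-\mu_a}_{L_2(F)}\le Ch$, and \cref{eq:hell} transfers this bound to $L_2(F')$. Apply Cauchy--Schwarz in \cref{eq:remainder}. The claim about paths follows because $h(F_t,F)=O(t)$ by \cref{prop:id} and $\DF$ is bounded.

For (b), taking $F'=F_t$ gives
\[
\phi=\frac{t\,\E[\zeta\{U-\E(U\mid N)\}\mid N]}{1+t\E(\zeta\mid N)}.
\]
Hence $e'-e$ is $O(t)$ uniformly, and $\mu_a'-\mu_a$ is $O(t)$ in $L_1(F)$ by treatment positivity. The right side of \cref{eq:remainder} is $O(t^2)$. Uniform integrability follows from $dF_t/dF\le2$ for small $t$.
\end{proof}

\section{Response-mechanism scores for the least favorable laws}

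The next lemma shows that a change of mechanism can approximately conceal, from the incomplete records, the part of a full-data perturbation that is orthogonal to $\cC$.

\begin{lemma}\label{lem:hide}
In the setting of \cref{thm:rare}, let $\mathcal V$ be the space of bounded functions $v=v_R(X)$ with $\E(v\mid X,S=0)=0$. Then $(1-S)\E\{(G-Q)/\rho\mid O\}$ lies in the $L_2(P)$-closure of $\{(1-S)\E(v\mid O):v\in\mathcal V\}$.
\end{lemma}

\begin{proof}
Let $u=u_R(X_R)\in L_2(P)$ be orthogonal to the latter space. Then $\E(uv\mid S=0)=0$ for all $v\in\mathcal V$. By truncation and conditional centering, $\mathcal V$ is dense in the orthogonal complement of the functions of $X$ under the law of $(X,R)$ given $S=0$. Hence $u=\bar u(X)$ almost surely on $\{S=0\}$, for some $\bar u$ with $\E\{(1-\rho)\bar u^2\}<\infty$.

For each incomplete pattern $r$, this means that $\bar u=u_r$ almost surely on $\{g_r>0\}$. By \cref{eq:interior}, the equality holds on $\{w_r>0\}$. Thus $\bar u$ is $\cC$-measurable, and
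\[
\E\Bigl\{(1-S)u\,\frac{G-Q}{\rho}\Bigr\}=\E\Bigl\{\frac{1-\rho}{\rho}\,\bar u\,\E(G-Q\mid\cC)\Bigr\}=0.
\]
The stated function is orthogonal to every such $u$, so it lies in the closure.
\end{proof}

\end{document}
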